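\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hf}{\mathbb{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\Res}{Res}

\begin{document}

\begin{center}
{\large\bf Optimal truncation and exact resummation of the topological expansion of the Toeplitz determinant of an arc}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{15pt}

{\bf Abstract}: We determine how accurate the all-order large $n$ expansion of the $n\times n$ Toeplitz determinant of the indicator function of a fixed arc can be. Up to an explicit factor, the determinant equals $\tau(n)\tau(-n)$, where $\tau$ is holomorphic outside the half-integers and has only real zeros. This gives an exact formula for every $n\geq1$. It also shows that the free energies in the expansion differ from those of the Legendre curve by the odd moments of a non-negative integer-valued function. We deduce their large genus asymptotics and the error of the best truncation. For an arc of length $2\pi\epsilon$, $0<\epsilon<1$, the $n^{\rm th}$ root of this error has upper limit $\max\left(\tan^2\frac{\pi\epsilon}{4},e^{-2\pi}\right)$. The series diverges and is not Borel summable along the positive axis. However, once its Legendre part is removed, a Laplace integral along the imaginary axis recovers the determinant exactly.

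\section{Introduction: General setting and reformulation of the problem}

\subsection{General setting}

Let $0<\epsilon<1$. The subject of this article is the Toeplitz determinant
\[
Z_n=\det\left(t_{j-k}\right)_{1\leq j,k\leq n},\qquad t_k=\frac1{2\pi}\int_{-\pi\epsilon}^{\pi\epsilon}e^{ik\theta}d\theta ,
\]
which is the probability that all eigenvalues of a Haar unitary matrix of size $n$ lie in a given arc of length $2\pi\epsilon$. \textbf{The arc is fixed, and implied constants may depend on it.} We set
\[
\gamma=\sin\frac{\pi\epsilon}2,\quad c=\cos\frac{\pi\epsilon}2,\quad a=\frac\gamma c,\quad q=e^{-A}=\tan^2\frac{\pi\epsilon}4,\quad S=\frac{\gamma}{2\pi^{3/2}\sqrt c},
\]
so that $\gamma=\frac{2\sqrt q}{1+q}$ and $c=\frac{1-q}{1+q}$. Widom \cite{Widom} proved that
\begin{equation}\label{Widom}
\ln Z_n=W_n+o(1),\qquad W_n=n^2\ln\gamma-\frac14\ln(nc)+3\zeta'(-1)+\frac1{12}\ln2 .
\end{equation}
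Building on \cite{BG}, Marchal \cite[Theorem 2.3]{M1} extended this formula to all orders. For each fixed $K\geq1$,
\begin{equation}\label{Marchal}
R_K(n)\overset{\rm def}{=}\ln Z_n-W_n+\sum_{g=2}^KF^{(g)}(a)\,n^{2-2g}=O(n^{-2K}),
\end{equation}
where the $F^{(g)}(a)$ are the free energies that the topological recursion \cite{EO} attaches to the curve $y^2=c^{-2}(1+x^2)^{-2}(x^2-a^2)^{-1}$. The first ones are
\begin{equation}\label{First}
F^{(2)}(a)=\frac1{64}-\frac{a^2}{32},\qquad F^{(3)}(a)=-\frac1{256}-\frac{a^2}{128}-\frac{5a^4}{128}.
\end{equation}
We ask how much can be gained in \eqref{Marchal} by letting $K$ depend on $n$. In other words, we study
\[
\mathcal E_n=\inf_{K\geq1}|R_K(n)| .
\]

Earlier refinements go in other directions. Formula \eqref{Widom} was made uniform in the arc in \cite{Kra,DIKZ}, and this was recently extended to all $\beta>0$ in \cite{Xu}. The expansion \eqref{Marchal} was carried over to equally spaced arcs in \cite{M2}. All these remainders are powers of $n$. For free energies in general, Borot, Eynard and Giacchetto \cite{BEG} proved factorial upper bounds and, under a positivity assumption, lower bounds with a different exponential rate. Their setting excludes hard edges, hence the present curve. Sharp large genus asymptotics are known for the Br\'ezin--Gross--Witten numbers, which describe a single hard edge \cite{EGGGL,GNYZ}. For one-cut matrix models, a growth in $\Gamma(2g-\frac52)$ is predicted by eigenvalue tunneling \cite{MSW}. To our knowledge, neither the growth of $F^{(g)}(a)$ nor the size of $\mathcal E_n$ had been established.

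Let $\epsilon_c=\frac4\pi\arctan e^{-\pi}\approx0.055$ be the value of $\epsilon$ for which $A=2\pi$. Let $L_n$ and $F^{(g)}(0)$ be the explicit Legendre quantities \eqref{Ln} and \eqref{Fg0}. Our results are the following.
\begin{itemize}
\item \textbf{An exact formula} (Theorem \ref{Exact}). There is an integrable function $\xi:\R\to\{0,1,2,\dots\}$, independent of $n$ and vanishing near the integers, such that for all $n\geq1$ and $g\geq2$,
\[
Z_n=\frac{L_n\gamma^{n^2}}{c^{1/4}}\exp\int_\R\frac{2t\,\xi(t)\,dt}{n^2-t^2},\qquad F^{(g)}(0)-F^{(g)}(a)=2\int_\R t^{2g-3}\xi(t)\,dt .
\]
\item \textbf{The large genus asymptotics} (Theorem \ref{Genus}). The last difference is equivalent to $2S\,\Gamma(2g-\frac52)A^{\frac52-2g}$, and the series diverges for every arc.
\item \textbf{The limit of accuracy of \eqref{Marchal}} (Theorem \ref{Trunc}). As $n\to\infty$,
\[
\mathcal E_n=\begin{cases}\dfrac{\gamma}{\pi\sqrt{2Ac}}\,\dfrac{e^{-An}}n\left(\dist\left(An-\frac13,2\Z\right)+o(1)\right)&\text{if }\epsilon>\epsilon_c,\\[10pt]
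\dfrac2\pi\sqrt n\,e^{-2\pi n}\,(1+o(1))&\text{if }\epsilon\leq\epsilon_c .\end{cases}
\]
\item \textbf{An exact resummation} (Theorem \ref{Borel}). The series is not Borel summable along the positive axis, but the free energies determine every $Z_n$ through an integral along the imaginary axis.
\end{itemize}

The method is to continue the determinant to complex values $\nu$ of the size, by running the Legendre recurrence on the lattice $\nu+\Z$. The central step is Theorem \ref{Zeros}, which says that the resulting function $\tau(\nu)$ can only vanish in the real intervals $(j,j+\frac12)$, $j\in\Z$. The function $\xi$ counts these zeros. We use \eqref{Widom} to identify a constant factor, and \eqref{Marchal} to identify our coefficients with the free energies.

\subsection{Reformulation with Legendre polynomials}

Let $h(x)=(1-\gamma^2x^2)^{-1/2}$, and let $p_j$ be the orthonormal Legendre polynomials. For an even function $f$ and an integer $l\geq0$, let $\Delta_l(f)$ be the determinant of $\left(\int_{-1}^1p_jp_kf\,dx\right)$, where $j$ and $k$ run over the integers of $[0,l)$ with the same parity as $l$. An empty determinant equals $1$.

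\begin{lemma}[Splitting of the determinant]\label{Split}
For $n\geq1$ we have $Z_n=L_n\gamma^{n^2}\Delta_n(1/h)\,\Delta_{n+1}(h)$, where, in terms of the Barnes function $\mathsf G$,
\begin{equation}\label{Ln}
L_n=\frac{2^{2n^2}\,\mathsf G(n+1)^4}{(2\pi)^n\,\mathsf G(2n+1)} .
\end{equation}
\end{lemma}

\begin{proof}
Put $\vartheta=\frac{\pi-\theta}2$ and $\cos\vartheta=\gamma x$. Then $\sin\vartheta=1/h(x)$, and $\frac{d\theta}{2\pi}$ becomes $\frac\gamma\pi h(x)dx$ on $[-1,1]$. Now $Z_n$ is the Gram determinant of the functions $e^{il\vartheta}$, $l=1-n,3-n,\dots,n-1$. For $l>0$, a unitary change replaces $e^{\pm il\vartheta}$ by $\sqrt2\cos l\vartheta$ and $\sqrt2\sin l\vartheta$. The cosines (including the constant if $n$ is odd) and the sines have opposite parities in $x$, so the Gram matrix splits into two blocks.

The functions $\cos l\vartheta$ and $h(x)\sin l\vartheta$ are polynomials in $\gamma x$ of degrees $l$ and $l-1$, with leading coefficient $2^{l-1}$. Each degree $j<n$ occurs once. The monic Legendre polynomial of degree $j$ has squared norm $\frac{2^{2j+1}j!^4}{(2j)!(2j+1)!}$. A triangular change of basis in each block therefore gives
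\[
Z_n=\Delta_{n+1}(h)\,\Delta_n(1/h)\prod_{j=0}^{n-1}\frac\gamma\pi\,(2\gamma)^{2j}\frac{2^{2j+1}j!^4}{(2j)!(2j+1)!},
\]
and the product equals $L_n\gamma^{n^2}$.
\end{proof}

The factor $L_n$ is the Selberg normalization of \cite{M1}. Binet's formula for the Barnes function \cite{Ada} reads
\[
\ln\mathsf G(z+1)=\frac{z^2}2\Big(\ln z-\frac32\Big)+\frac z2\ln2\pi+\zeta'(-1)-\int_0^\infty\frac{t\ln(z^2+t^2)}{e^{2\pi t}-1}dt\qquad(z>0).
\]
Applying it at $z=n$ and $z=2n$ and integrating by parts, we get
\begin{equation}\label{LnInt}
\ln\frac{L_n\gamma^{n^2}}{c^{1/4}}=W_n-\int_0^\infty\frac{2t\,\chi(t)}{n^2+t^2}dt,\qquad \chi(t)=\int_t^\infty\frac{2u\,du}{\sinh2\pi u}\underset{t\to\infty}{\sim}\frac{2t}\pi e^{-2\pi t}.
\end{equation}
The corresponding coefficients are the Legendre free energies
\begin{equation}\label{Fg0}
F^{(g)}(0)\overset{\rm def}{=}2(-1)^g\int_0^\infty t^{2g-3}\chi(t)\,dt=-\frac{(4-2^{2-2g})B_{2g}}{2g(2g-2)}\sim(-1)^g\,\frac{8\,\Gamma(2g-1)}{(2\pi)^{2g}} .
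\end{equation}

\begin{remark}
Several of our tools are borrowed. The splitting of an even Toeplitz determinant is classical, see for instance \cite{BR}. Ehrhardt \cite{Ehr} rescaled the arc to $[-1,1]$ and then passed to operator determinants. Compressions of functions of a recurrence matrix are the basic objects of \cite{BD}, and Jacobi's identity is applied to Toeplitz operators in \cite{Bot}. What we add is the continuation in the size and the location of its zeros.
\end{remark}

\section{Study of the determinant at complex size}

We write $\Hf=\Z+\frac12$, $\Omega=\C\setminus\Hf$ and, for $r>0$, $\Omega_r=\{\nu:\dist(\nu,\Hf)\geq r\}$. The letter $m$ always denotes an element of $\Hf$, and $\|\cdot\|_1$ is the trace norm.

\subsection{The two-sided Legendre operator}

For $\nu\in\Omega$ we define an operator on $\ell^2(\Z)$ by
\[
(X_\nu\mathbf x)_k=\frac12\mathbf x_{k+1}+\frac12b(\nu+k)\,\mathbf x_{k-1},\qquad b(s)=\frac{s^2}{s^2-\frac14}.
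\]
Replacing $b$ by $1$ defines $X_\infty$. Since $b(s)-1=O((1+|s|)^{-2})$ on $\Omega_r$, the difference $X_\nu-X_\infty$ is trace class and holomorphic in $\nu$. For $|y|<1$ let
\[
\phi(s,y)=\sqrt{1-y}\;{}_2F_1\left(\tfrac12,-s;\tfrac12-s;y\right).
\]
We often omit $y$. The next lemma is proved in Appendix \ref{AppA}.

\begin{lemma}\label{Phi}
We have $(1+y)\phi(s)=\phi(s+1)+y\,b(s)\phi(s-1)$. Moreover, uniformly for $|y|\leq y_0<1$,
\begin{equation}\label{ML}
\phi(s,y)=1+\sum_{m>0}\frac{\rho_m(y)}{s-m},\qquad\rho_m(y)=\frac1\pi\,y^{m+\frac12}\left(1+O(m^{-1})\right).
\end{equation}
In particular $\phi(s)=1+O((1+|s|)^{-1})$ on $\Omega_r$ and on $\{\operatorname{Re}s\leq0\}$.
\end{lemma}

\begin{proposition}[Resolvent]\label{Resolvent}
Let $\nu\in\Omega$, $z=\frac12(w+w^{-1})$ with $0<|w|<1$, and $y=w^2$. Then $z-X_\nu$ is invertible, and its inverse is
\begin{equation}\label{Green}
G_{jk}=\frac{2w^{1+|j-k|}}{1-w^2}\,\phi\big(\nu+\min(j,k)\big)\,\phi\big(-\nu-1-\max(j,k)\big)\prod_{k<i\leq j}b(\nu+i).
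\end{equation}
We have $|G_{jk}|\leq C|w|^{|j-k|}$ uniformly for $\nu\in\Omega_r$ and $|w|\leq w_0<1$. Finally,
\begin{equation}\label{TraceZero}
\sum_{k\in2\Z}\Big(G_{kk}-\frac{2w}{1-w^2}\Big)=0 .
\end{equation}
\end{proposition}

\begin{proof}
Put $b_k=b(\nu+k)$, $\psi^-_k=w^{-k}\phi(\nu+k)$ and $\psi^+_k=w^k\phi(-\nu-k-1)$. By Lemma \ref{Phi},
\[
2z\psi^-_k=\psi^-_{k+1}+b_k\psi^-_{k-1},\qquad2z\psi^+_k=\psi^+_{k-1}+b_{k+1}\psi^+_{k+1}.
\]
Hence $\psi^-_{k+1}\psi^+_k-b_{k+1}\psi^-_k\psi^+_{k+1}$ does not depend on $k$. It equals $w^{-1}-w$, as one sees by letting $k\to+\infty$. These three relations say that $(z-X_\nu)G=1$. The bound on $G_{jk}$ holds because $\phi$ and the products of the $b_i$ are uniformly bounded. Thus $G$ is a bounded right inverse of $z-X_\nu$. This operator is a compact perturbation of the invertible operator $z-X_\infty$, so $G$ is its inverse.

Next, we have
\[
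\phi(s)\phi(-s-1)-1=\sum_{m>0}\rho_m\,\phi(-m-1)\Big(\frac1{s-m}-\frac1{s+m+1}\Big).
\]
Indeed, by \eqref{ML} the difference of the two sides is entire and tends to $0$ on the circles $|s|=1,2,\dots$ We sum over $s\in\nu+2\Z$. The double series converges absolutely, and each bracket telescopes to $0$ because $2m+1$ is even. This gives \eqref{TraceZero}.
\end{proof}

\subsection{The function $\tau$}

The spectrum of $X_\nu$ lies in $[-1,1]$. For $f=h^{\pm1}$ we may therefore define $f(X_\nu)$ by a Cauchy integral over an ellipse $|w|=w_0$, with $\sqrt q<w_0<1$. Since $f$ is even, $f(X_\nu)$ preserves the parity of the sites. We set
\[
M_f(\nu)=\big(f(X_\nu)_{2j,2k}\big)_{j,k\in\Z},\qquad T_f(\nu)=\big(f(X_\nu)_{2j,2k}\big)_{j,k\geq0},
\]
so that $M_{1/f}=M_f^{-1}$. The matrix $T_{h^{\pm1}}(\infty)$ is Toeplitz, with symbol $h(\cos\frac\theta2)^{\pm1}=(1+q)^{\pm1}|1-qe^{i\theta}|^{\mp1}$. Its Wiener--Hopf factorization gives
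\begin{equation}\label{WH}
T_{h^{\pm1}}(\infty)^{-1}=(1+q)^{\mp1}\,\Theta_\pm\Theta_\pm^t ,
\end{equation}
where $\Theta_\pm$ is the lower triangular Toeplitz matrix with symbol $(1-qe^{i\theta})^{\pm1/2}$. We define the Fredholm determinants
\[
\tau_f(\nu)=\det\big(T_f(\nu)T_f(\infty)^{-1}\big),\qquad\tau=\tau_h .
\]
They are holomorphic in $\nu\in\Omega$, jointly continuous in $(\gamma,\nu)\in[0,1)\times\Omega$, and equal to $1$ for $\gamma=0$. Moreover $\tau_f(\nu)=0$ if and only if $T_f(\nu)$ is not injective.

\begin{proposition}\label{Tau}
Let $f=h^{\pm1}$.
\begin{enumerate}
\item $\|T_f(\nu)-T_f(\infty)\|_1=O((1+|\nu|)^{-1})$ for $\nu\in\Omega_r$ with $\operatorname{Re}\nu\geq0$.
\item $\tau_f(\nu)=\tau_{1/f}(1-\nu)$. Consequently $\tau(\nu)=1+O((1+|\nu|)^{-1})$ on all of $\Omega_r$.
\item $Z_n=L_n\gamma^{n^2}c^{-1/4}\,\tau(n)\tau(-n)$ for every integer $n\geq1$.
\end{enumerate}
\end{proposition}

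\begin{proof}
1. By the resolvent identity and Proposition \ref{Resolvent}, the $(j,k)$ entry of $f(X_\nu)-f(X_\infty)$ is bounded by $C\sum_lw_0^{|j-l|+|l-k|}(1+|\nu+l|)^{-2}$. The trace norm of a matrix is at most the sum of the moduli of its entries. Summing over $j,k\geq0$ gives the bound $C\sum_lw_0^{\max(-l,0)}(1+|\nu+l|)^{-2}$, which is $O((1+|\nu|)^{-1})$.

2. Integrating \eqref{TraceZero} against $\ln f(z)$ shows that $(\ln f)(X_\nu)-(\ln f)(X_\infty)$ has zero trace on the even sites. By \eqref{DetExp} we get $\det(M_f(\nu)M_f(\infty)^{-1})=1$. Jacobi's identity \eqref{Jacobi} then expresses $\tau_f(\nu)$ as the relative determinant of the compressions of $M_{1/f}(\nu)$ and $M_{1/f}(\infty)$ to the negative indices. Transposition followed by the reflection $k\mapsto-2-k$ sends $X_\nu$ to $X_{1-\nu}$ and fixes $X_\infty$. It also exchanges $\{-2,-4,\dots\}$ and $\{0,2,\dots\}$. The relative determinant is thus $\tau_{1/f}(1-\nu)$.

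3. As $b(0)=0$, the operator $X_0$ is block triangular. Its block on the sites $k\geq0$ is conjugate to the Jacobi matrix of the $p_j$, through a diagonal matrix bounded above and below. Also, $X_{\nu+1}$ is a translate of $X_\nu$. Hence, for $l_0\in\{0,1\}$, $T_f(l_0)$ is diagonally conjugate to the matrix of multiplication by $f$ in the family $(p_{l_0+2j})_{j\geq0}$. Its inverse corresponds to multiplication by $1/f$.

We apply \eqref{Jacobi} to $T_f(l_0)$, $T_f(\infty)$ and the projection on the indices $j\geq N$. With \eqref{WH} we obtain
\[
\tau_{h^{\pm1}}(l_0+2N)=\tau_{h^{\pm1}}(l_0)\,(1+q)^{\pm N}\,\Delta_{l_0+2N}(h^{\mp1}).
\]
Therefore $\tau(n)\tau(-n)=\tau_h(n)\tau_{1/h}(n+1)$ equals $\Delta_n(1/h)\Delta_{n+1}(h)$ times a factor that depends only on the parity of $n$. As $n\to\infty$ we have $\tau(\pm n)\to1$. On the other hand, $\Delta_n(1/h)\Delta_{n+1}(h)\to c^{-1/4}$ by Lemma \ref{Split}, \eqref{Widom} and \eqref{LnInt}. The factor is thus $c^{1/4}$ for both parities.
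\end{proof}

\subsection{Location of the zeros}

On $(0,\gamma)$ we consider the positive measures
\[
d\mu(u)=\frac{2\,du}{\pi\sqrt{\gamma^2-u^2}},\qquad d\mu^*(u)=\frac{2\sqrt{\gamma^2-u^2}}{\pi u^2}\,du .
\]
Expanding in powers of $x$ and using $h(1)=1/c$, one checks that
\begin{equation}\label{Markov}
h(x)=\int\frac{d\mu(u)}{1-u^2x^2},\qquad\frac1{h(x)}=c+\int\Big(\frac1{1-u^2}-\frac1{1-u^2x^2}\Big)d\mu^*(u).
\end{equation}
Put $z=1/u$ and $E(\nu,u)=(zG_{2j,2k})_{j,k\geq0}$. This is the compression of $(1-u^2X_\nu^2)^{-1}$ to the non-negative even sites. Hence, with norm convergent integrals,
\begin{equation}\label{TE}
T_h(\nu)=\int E(\nu,u)\,d\mu(u),\qquad T_{1/h}(\nu)=c+\int\Big(\frac1{1-u^2}-E(\nu,u)\Big)d\mu^*(u).
\end{equation}

\begin{theorem}[Reality of the zeros]\label{Zeros}
All zeros of $\tau$ in $\Omega$ belong to $\bigcup_{m\in\Hf}\left(m-\frac12,m\right)$.
\end{theorem}

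\begin{proof}
Let $\lambda_k=\Gamma(\nu+k+1)/\Gamma(\nu+k+\frac12)$. We distinguish three cases, which together cover the complement of these intervals in $\Omega$.

\medskip\noindent\underline{Case $\nu\notin\R$}. Here $|\lambda_k|$ is comparable to $(1+|k|)^{1/2}$. With $\Lambda=\operatorname{diag}(\lambda_k)$, the operator $J=\Lambda^{-1}X_\nu\Lambda$ acts on the space $\mathcal H$ of sequences such that $\sum(1+|k|)|\mathbf x_k|^2<\infty$. Let $D=\operatorname{diag}(\nu+k+\frac12)$. The non-zero entries of $DJ$ are
\[
(DJ)_{k,k+1}=(DJ)_{k+1,k}=\tfrac12(\nu+k+1).
\]
For real $u$ we thus have an expression that is affine in $\nu$:
\begin{equation}\label{Pencil}
D(1-uJ)=H_u+\nu\,(1-uX_\infty),
\end{equation}
where $H_u$ is real, symmetric and tridiagonal, with entries $O(1+|k|)$.

Suppose that $\tau(\nu)=0$. Then there is a non-zero $\mathbf x\in\mathcal H$, supported on $\{0,2,4,\dots\}$, such that $h(J)\mathbf x$ vanishes on this set. For $|u|\leq\gamma$ let $\mathbf y_u=(1-uJ)^{-1}\mathbf x$, a non-zero element of $\mathcal H$. Write $\langle\mathbf x,\mathbf y\rangle=\sum\mathbf x_k\overline{\mathbf y_k}$. By \eqref{Pencil}, all sums being absolutely convergent,
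\[
\frac{\operatorname{Im}\langle D\mathbf x,\mathbf y_u\rangle}{\operatorname{Im}\nu}=\langle(1-uX_\infty)\mathbf y_u,\mathbf y_u\rangle\geq(1-\gamma)\langle\mathbf y_u,\mathbf y_u\rangle>0 .
\]
By \eqref{Markov} we have $h(J)\mathbf x=\frac12\int(\mathbf y_u+\mathbf y_{-u})\,d\mu(u)$, so $\langle D\mathbf x,h(J)\mathbf x\rangle\neq0$. This is impossible, because the two sequences have disjoint supports.

\medskip\noindent\underline{Case $\nu>-\frac12$ and $\tan\pi\nu\leq0$}. We use the Legendre functions $P_s(z)$, $Q_s(z)$ of Appendix \ref{AppA}. For any real $\nu>-\frac12$ in $\Omega$, the numbers $\sigma_k=\lambda_k(2\nu+2k+1)^{-1/2}$, $k\geq0$, lie between two positive constants and satisfy $\sigma_k^2/\sigma_{k-1}^2=b(\nu+k)$. Put $s_j=\nu+2j$. Then \eqref{Green} and \eqref{PQ} give
\begin{equation}\label{Sym}
\sigma_{2j}^{-1}E_{jk}\,\sigma_{2k}=E^0_{jk}-\frac{z\tan\pi\nu}\pi\,e_je_k,\qquad E^0_{jk}=z\,e_je_k\,\varrho_{\min(j,k)},
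\end{equation}
where $e_j=\sqrt{2s_j+1}\,Q_{s_j}(z)$ and $\varrho_j=P_{s_j}(z)/Q_{s_j}(z)$. The conjugation does not depend on $u$, so it may be carried out inside \eqref{TE}.

The matrix $E^0$ is bounded and has positive entries. By \eqref{Wronski} the sequence $\varrho_j$ is strictly increasing. With $\varrho_{-1}=0$ we get, for $\mathbf x\neq0$,
\[
\langle E^0\mathbf x,\mathbf x\rangle=z\sum_{i\geq0}(\varrho_i-\varrho_{i-1})\Big|\sum_{k\geq i}e_k\mathbf x_k\Big|^2>0 .
\]
If $\tan\pi\nu\leq0$, the rank one term in \eqref{Sym} is non-negative. Hence $T_h(\nu)$ is injective by \eqref{TE}.

\medskip\noindent\underline{Case $\nu\leq0$ and $\tan\pi\nu\leq0$}. By Proposition \ref{Tau}, and after renaming $1-\nu$ as $\nu$, we must show that $T_{1/h}(\nu)$ is injective when $\nu\geq1$ and $\tan\pi\nu\geq0$. Fix $j$ and write $s=s_j$. By \eqref{Deriv} the following sum telescopes, and \eqref{Wronski} evaluates the result:
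\[
\sum_{k\geq0}(2s_k+1)P_{\min(s,s_k)}Q_{\max(s,s_k)}=Q_s\,(P'_{s+1}-P'_{\nu-1})-P_sQ'_{s+1}=\frac z{z^2-1}-Q_sP'_{\nu-1}.
\]
Since $\nu\geq1$, we have $P'_{\nu-1}(z)\geq0$. The Schur test with the vector $(\sqrt{2s_k+1})_{k\geq0}$ now gives $\|E^0\|\leq\frac{z^2}{z^2-1}=\frac1{1-u^2}$. The rank one term in \eqref{Sym} is non-positive. By \eqref{TE}, $T_{1/h}(\nu)$ is therefore conjugate to a self-adjoint operator bounded below by $c>0$.
\end{proof}

\subsection{Behavior at the half-integers}

\begin{lemma}[Residues]\label{Residues}
The function $T_h(\nu)$ has at most a simple pole at each $m\geq\frac12$, and so does $T_{1/h}(\nu)$ at each $m\geq\frac32$. Uniformly in these $m$ and in $j,k\geq0$,
\begin{align*}
\Res_{\nu=m}T_h(\nu)_{jk}&=\frac{q^{m+\frac12+j+k}}{\pi^{3/2}\sqrt{cm}}\Big(1+O\Big(\frac{1+j+k}m\Big)\Big),\\
\Res_{\nu=m}T_{1/h}(\nu)_{jk}&=O\big(m^{-3/2}q^{m+j+k}\big).
\end{align*}
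\end{lemma}

\begin{proof}
The Laurent coefficients may be computed entry by entry under the integrals \eqref{TE}. For non-negative indices and $\operatorname{Re}\nu>-\frac12$, only the first factor $\phi$ in \eqref{Green} has poles, and they are simple. With $N=m+\frac12+j+k$, Lemma \ref{Phi} gives
\[
\Res_{\nu=m}E_{jk}=\frac1\pi\,\frac{1+y}{1-y}\,y^N\left(1+O(m^{-1})\right),\qquad u=\frac{2\sqrt y}{1+y},\quad0<y<q .
\]
Put $y=qe^{-v}$, so that $u=1/\cosh\frac{A+v}2$. For $v>0$ we have
\[
\frac{1+y}{1-y}\,d\mu=\frac{1+O(v)}{\pi\sqrt{cv}}\,dv,\qquad y\,d\mu^*=O(\sqrt v)\,dv .
\]
The two residues are thus $\pi^{-3/2}(cN)^{-1/2}q^N(1+O(m^{-1}))$ and $O(N^{-3/2}q^N)$.
\end{proof}

\subsection{Final result}

We call $I_m=(m-\frac12,m)$ the cell of $m$. Let $\nu_{m,1}\leq\nu_{m,2}\leq\dots$ be the zeros of $\tau$ in $I_m$, with multiplicities. They can accumulate only at $m$. We define
\[
\xi(t)=\#\{i:\nu_{m,i}\leq t\}\quad\text{for }t\in I_m,\qquad\kappa_m=\int_{I_m}\xi(t)\,dt=\sum_i(m-\nu_{m,i}),
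\]
and $\xi=0$ outside the cells. Note that $0<m-t\leq\kappa_m$ whenever $t\in I_m$ and $\xi(t)\neq0$.

\begin{theorem}[Exact formula for the Toeplitz determinant of an arc]\label{Exact}
Let $0<\epsilon<1$.
\begin{enumerate}
\item Each $\kappa_m$ is finite, and as $m\to+\infty$,
\begin{equation}\label{Mass}
\kappa_m=S\,\frac{e^{-Am}}{\sqrt m}\left(1+O(m^{-1})\right),\qquad\kappa_{-m}=O\big(m^{-3/2}e^{-Am}\big).
\end{equation}
The support of $\xi$ lies at a distance $\eta>0$ from $\Z$.
\item For every integer $n\geq1$,
\begin{equation}\label{Product}
Z_n=\frac{L_n\gamma^{n^2}}{c^{1/4}}\prod_{m\in\Hf}\prod_i\frac{n^2-\nu_{m,i}^2}{n^2-m^2}=\frac{L_n\gamma^{n^2}}{c^{1/4}}\exp\int_\R\frac{2t\,\xi(t)}{n^2-t^2}\,dt .
\end{equation}
\item For all $g\geq2$, $K\geq1$ and $n\geq1$,
\begin{gather}
\Phi_g\overset{\rm def}{=}F^{(g)}(0)-F^{(g)}(a)=2\int_\R t^{2g-3}\xi(t)\,dt,\label{Moments}\\
R_K(n)=(-1)^KU_K(n)+V_K(n),\label{Remainder}
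\end{gather}
where
\[
U_K(n)=\int_0^\infty\Big(\frac tn\Big)^{2K-2}\frac{2t\,\chi(t)}{n^2+t^2}dt,\qquad V_K(n)=\int_\R\Big(\frac tn\Big)^{2K-2}\frac{2t\,\xi(t)}{n^2-t^2}dt .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the logarithm.} Choose $0<r_m<\frac12$ such that all the $\nu_{m,i}$ lie in $[m-r_m,m]$. By Theorem \ref{Zeros}, $\tau$ has no zero on the circle $\mathcal C_m=\{|\nu-m|=\frac12\}$, whatever the value of $\gamma$. Its winding number along $\mathcal C_m$ is thus the same as for $\gamma=0$, namely zero. Hence $\tau$ has a holomorphic logarithm on $\C\setminus\bigcup_m[m-r_m,m]$. The sets $\Omega_{1/2}\cap\{|\nu|\geq R\}$ are connected, so by Proposition \ref{Tau} we may choose the branch that tends to $0$ at infinity in $\Omega_{1/2}$.

\emph{Step 2: one cell.} On an annulus around $\mathcal C_m$, let $\ell_m(\nu)$ be the sum of the negative powers of $\nu-m$ in the Laurent series of $\ln\tau$. The function $\ln\tau-\ell_m$ extends holomorphically to the disc bounded by $\mathcal C_m$. Therefore $e^{\ell_m}$ extends to an entire function of $x=(\nu-m)^{-1}$. It equals $1$ at $x=0$, and its zeros correspond to the $\nu_{m,i}$.

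We claim that this entire function has order zero. For $f=h$ and $m\geq\frac12$, or $f=1/h$ and $m\geq\frac32$, Lemma \ref{Residues} allows us to write
\begin{equation}\label{Polar}
T_f(\nu)T_f(\infty)^{-1}=1+N_m(\nu)+\frac{\Xi_m}{\nu-m},\qquad\Xi_m=\Big(\Res_{\nu=m}T_f(\nu)\Big)T_f(\infty)^{-1},
\end{equation}
where $N_m$ is trace class and holomorphic for $|\nu-m|<1$. The rows of the residue decay geometrically, and hence so do the singular values of $\Xi_m$. By \eqref{Weyl} we get $\ln|\tau_f|\leq C_m\ln^2|x|$ for large $|x|$. This proves the claim for $m>0$. For $m<0$ it follows from $\tau(\nu)=\tau_{1/h}(1-\nu)$.

Hadamard's factorization theorem now gives $\kappa_m<\infty$ and
\[
e^{\ell_m(\nu)}=\prod_i\frac{\nu-\nu_{m,i}}{\nu-m},\qquad\ell_m(\nu)=\int_{I_m}\frac{\xi(t)\,dt}{\nu-t},\qquad\kappa_m=\frac1{2\pi i}\oint_{\mathcal C_m}\ln\tau(\nu)\,d\nu .
\]

\emph{Step 3: the masses.} Let $m\to+\infty$ in \eqref{Polar}. By Lemma \ref{Residues}, $\|\Xi_m\|_1$ is exponentially small. By Proposition \ref{Tau} we then have $\|N_m\|_1=O(m^{-1})$ on $\mathcal C_m$, hence also inside by the maximum principle. Factoring out $1+N_m$, we find on $\mathcal C_m$ that
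\[
\ln\tau_f(\nu)=\ln\det(1+N_m(\nu))+\frac{\tr\Xi_m}{\nu-m}+O\Big(\frac{\|\Xi_m\|_1}m\Big).
\]
The first term is holomorphic in the disc and does not contribute to the contour integral.

Let $\mathbf q=(q^j)_{j\geq0}$. Since $\Theta_+^t\mathbf q=\sqrt{1-q^2}\,\mathbf q$, formula \eqref{WH} gives $\mathbf q^tT_h(\infty)^{-1}\mathbf q=\frac1{1+q}$. For $f=h$ we conclude that
\[
\kappa_m=\frac{q^{m+\frac12}}{\pi^{3/2}\sqrt{cm}\,(1+q)}\left(1+O(m^{-1})\right),
\]
which is the first half of \eqref{Mass}. The second half follows by taking $f=1/h$ at the point $1+m$. In particular $\kappa_m<\frac14$ for all but finitely many $m$, which gives $\eta>0$.

\emph{Step 4: all cells.} The function $\ln\tau(\nu)-\int_\R\frac{\xi(t)dt}{\nu-t}$ is entire by Step 2. It tends to $0$ on the circles $|\nu|=1,2,\dots$, which lie in $\Omega_{1/2}$ and at distance at least $\eta$ from the support of $\xi$. So it vanishes identically. Adding its values at $\pm n$ and using Proposition \ref{Tau}, we obtain \eqref{Product}.

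\emph{Step 5: the expansion.} On the support of $\xi$ we have
\begin{equation}\label{Gap}
\frac{n^2+t^2}{|n^2-t^2|}\leq\frac{n+|t|}{|n-|t||}\leq1+\frac{2|t|}\eta .
\end{equation}
Thus $U_K(n)$ and $V_K(n)$ are $O(n^{-2K})$ for fixed $K$. We expand $(n^2\pm t^2)^{-1}$ in \eqref{LnInt} and \eqref{Product} as finite geometric sums with remainder. Comparison with \eqref{Marchal} gives \eqref{Moments} and \eqref{Remainder}.
\end{proof}

\begin{remark}
Here is a consistency check, which is not used below. As $a\to0$, the leading residues give a zero at distance $\frac{a^2}{32}$ from $\frac12$ and one at distance $\frac{27a^4}{4096}$ from $\frac32$. To leading order, \eqref{Moments} then gives $\Phi_2=\frac{a^2}{32}$ and
\[
\Phi_3-\frac14\Phi_2=2\int_\R t\Big(t^2-\frac14\Big)\xi(t)\,dt=6\cdot\frac{27a^4}{4096}-\frac12\Big(\frac{a^2}{32}\Big)^2=\frac{5a^4}{128}.
\]
Both values agree with \eqref{First}.
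\end{remark}

\section{Accuracy of the large $n$ expansion}

\subsection{Large genus asymptotics}

\begin{theorem}[Growth of the free energies]\label{Genus}
For fixed $0<\epsilon<1$, as $g\to\infty$,
\[
F^{(g)}(a)=-\frac{(4-2^{2-2g})B_{2g}}{2g(2g-2)}-\frac\gamma{\pi^{3/2}\sqrt c}\,\frac{\Gamma(2g-\frac52)}{A^{2g-\frac52}}\left(1+O(g^{-1})\right).
\]
For large $g$, $F^{(g)}(a)$ is negative if $\epsilon>\epsilon_c$, and has the sign of $(-1)^g$ if $\epsilon\leq\epsilon_c$. In both cases $\sum_gF^{(g)}(a)n^{2-2g}$ diverges for every $n$.
\end{theorem}

\begin{proof}
Put $p=2g-3$ in \eqref{Moments}. The cells with $|m|\leq\frac p{3A}$ contribute $O((\frac p{3A}+1)^p)$. This is exponentially smaller than $\Gamma(p+\frac12)A^{-p}$, because $3>e$. On the support of $\xi$ in any other cell we have $t^p=m^p(1+O(p\kappa_m))$, and $p\kappa_m$ is exponentially small. By \eqref{Mass},
\[
\Phi_g=2S\left(1+O(p^{-1})\right)\sum_{m>0}m^{p-\frac12}e^{-Am}.
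\]
By Poisson summation the last sum equals $\Gamma(p+\frac12)\sum_{k\in\Z}(-1)^k(A+2\pi ik)^{-p-\frac12}$. The terms $k\neq0$ are exponentially smaller than the term $k=0$, which gives the formula. The other statements follow by comparison with \eqref{Fg0}. For $A=2\pi$, the Legendre term is the larger one by a factor of order $g^{3/2}$.
\end{proof}

\begin{remark}
On the spectral curve one has $A=2\int_a^\infty y\,dx$. This is the cost of moving one eigenvalue from the arc to the middle of the gap, in agreement with the tunneling picture of \cite{MSW}.
\end{remark}

\subsection{The best truncation}

\begin{theorem}[Error of the best truncation]\label{Trunc}
Let $0<\epsilon<1$ be fixed and let $n\to\infty$.
\begin{enumerate}
\item If $\epsilon>\epsilon_c$, then
\[
\mathcal E_n=\frac\gamma{\pi\sqrt{2Ac}}\,\frac{e^{-An}}n\left(\dist\Big(An-\frac13,\,2\Z\Big)+O\Big(\frac{\ln n}{\sqrt n}\Big)\right).
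\]
The distance is at least $\frac14$ for a set of integers $n$ of positive density.
\item If $\epsilon\leq\epsilon_c$, then $\mathcal E_n\sim\frac2\pi\sqrt n\,e^{-2\pi n}$.
\end{enumerate}
In particular $\limsup\mathcal E_n^{1/n}=\max\left(\tan^2\frac{\pi\epsilon}4,e^{-2\pi}\right)$.
\end{theorem}

\begin{proof}
By Theorem \ref{Genus}, infinitely many $F^{(g)}(a)$ are non-zero. For fixed $K$, the remainder $R_K(n)$ is thus equivalent to a non-zero multiple of a power of $n$. As the infimum will turn out to be exponentially small, we may restrict it to $K\geq K_0$, for any fixed $K_0$.

\medskip\noindent\underline{Case $A<2\pi$}. We first take $2K-2=An+x$ with $|x|\leq4$. By \eqref{Fg0} and Stirling's formula,
\[
U_K(n)\leq|F^{(K+1)}(0)|\,n^{-2K}=O\left(\sqrt n\,\Big(\frac A{2\pi}\Big)^{An}e^{-An}\right),
\]
which is negligible. In $V_K(n)$ we write $|t|=n(1+v)$. On the support of $\xi$ we have $1+v\geq\frac\eta n$ and $\frac{2|t|}{|n^2-t^2|}\leq\frac2\eta$. By \eqref{Mass}, a cell contributes at most
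\[
Ce^{-An}\sup\,(1+v)^xe^{-An(v-\ln(1+v))},
\]
the supremum being taken over the support of $\xi$ in that cell. Since $v-\ln(1+v)\geq\frac14\min(v^2,|v|)$, the cells with $||m|-n|>n^{3/5}$ contribute $O(e^{-An-n^{1/6}})$ in total.

In the other cells we may replace $t$ by $m$, with an exponentially small relative error. Let $m=n+y$ with $y\in\Hf$ and $|y|\leq n^{3/5}$, and put $v=y/n$. By \eqref{Mass}, the cells of $m$ and $-m$ together contribute $-Sn^{-1/2}e^{-An}$ times
\begin{multline*}
\frac1y\,\frac{(1+v)^{x+\frac12}}{1+\frac v2}\,e^{-An(v-\ln(1+v))}\left(1+O(n^{-1})\right)\\
=\frac{e^{-\frac{Ay^2}{2n}}}y\left(1+\frac{xy}n+\frac{Ay^3}{3n^2}+O\Big(\frac1n+\frac{y^6}{n^4}\Big)\right).
\end{multline*}
We sum over $y$. The first term cancels under $y\mapsto-y$. The next two are Gaussian sums, whose total is $\frac1n\sqrt{2\pi n/A}\,(x+\frac13)$ up to a negligible error. The error terms add up to $O(n^{-1}\ln n)$. Since $S\sqrt{2\pi/A}=\frac\gamma{\pi\sqrt{2Ac}}$, we obtain
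\begin{equation}\label{Window}
R_K(n)=-\frac\gamma{\pi\sqrt{2Ac}}\,\frac{e^{-An}}n\left(2K-2-An+\frac13+O\Big(\frac{\ln n}{\sqrt n}\Big)\right).
\end{equation}

By Theorem \ref{Genus} we can fix $K_0$ such that $R_K(n)-R_{K+1}(n)=-F^{(K+1)}(a)n^{-2K}>0$ for all $K\geq K_0$. By \eqref{Window}, this decreasing sequence changes sign in the window $|x|\leq4$. Its smallest modulus is therefore attained in the window, which proves the formula. Finally, $\dist(An,2\Z)<\frac1{12}$ for a set of $n$ of positive density. This holds by periodicity if $A$ is rational, and by equidistribution otherwise.

\medskip\noindent\underline{Case $A\geq2\pi$}. For $K\geq2$ the function $\omega(t)=(t/n)^{2K-2}\frac{2t}{n^2+t^2}$ increases on $(0,\infty)$. By \eqref{Gap}, \eqref{Mass} and \eqref{LnInt},
\[
|V_K(n)|\leq C\sum_{m\in\Hf}|m|^{1/2}e^{-2\pi|m|}\,\omega\big(|m|+\tfrac12\big)\leq C'\int_0^\infty t^{-1/2}\omega(t)\chi(t)\,dt ,
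\]
with constants independent of $K$ and $n$. The function $\omega(t)/t^{2K-3}$ increases and $t^{-1/2}$ decreases. Chebyshev's integral inequality thus gives, uniformly in $n$,
\[
\frac{|V_K(n)|}{U_K(n)}\leq C'\,\frac{\int_0^\infty t^{2K-\frac72}\chi(t)\,dt}{\int_0^\infty t^{2K-3}\chi(t)\,dt}=O(K^{-1/2}).
\]
As $K_0$ is arbitrary, it remains to minimize $U_K(n)$. For $2K=2\pi n+x\sqrt n$ with $|x|\leq2$, the integral $U_K(n)$ concentrates near $t=n$, and
\[
U_K(n)\sim\frac2\pi\,\frac{(2K)!}{(2\pi)^{2K+1}n^{2K}}\sim\frac2\pi\sqrt n\,e^{-2\pi n+\frac{x^2}{4\pi}} .
\]
The sequence $K\mapsto U_K(n)$ is log-convex by the Cauchy--Schwarz inequality. Its minimum therefore lies in this window and is equivalent to $\frac2\pi\sqrt n\,e^{-2\pi n}$.
\end{proof}

\subsection{Exact resummation}

Theorem \ref{Trunc} limits what truncation can achieve, but the series loses no information. Consider the Borel transform
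\[
\mathcal B(u)=\sum_{g\geq2}\Big(F^{(g)}(0)-F^{(g)}(a)\Big)\frac{u^{2g-3}}{(2g-3)!}.
\]

\begin{theorem}[Reconstruction of the determinants from the free energies]\label{Borel}
Let $0<\epsilon<1$. The function $\mathcal B$ extends holomorphically to the strip $|\operatorname{Re}u|<A$. For each $k\in\Z$,
\begin{equation}\label{Sing}
\mathcal B(A+2\pi ik-\delta)=\frac{(-1)^k\gamma}{2\pi\sqrt{c\,\delta}}+O(1)\qquad(\delta\to0^+).
\end{equation}
The series $\sum_gF^{(g)}(a)n^{2-2g}$ is not Borel summable along the positive axis. However, for every integer $n\geq1$,
\[
Z_n=\frac{L_n\gamma^{n^2}}{c^{1/4}}\exp\left(\lim_{Y\to+\infty}\int_0^{iY}e^{-nu}\,\mathcal B(u)\,du\right).
\]
\end{theorem}

\begin{proof}
By \eqref{Moments} and \eqref{Mass} we have $\mathcal B(u)=\int_\R(e^{ut}-e^{-ut})\xi(t)\,dt$, which is holomorphic in the strip. At $u=A+2\pi ik-\delta$, replacing $t$ by $m$ in each cell and using \eqref{Mass} gives $(-1)^kS\sum_{m>0}m^{-1/2}e^{-\delta m}+O(1)$. This is \eqref{Sing}. By \eqref{Fg0}, the Borel transform of the Legendre series is $2\int_0^\infty\sin(ut)\chi(t)\,dt$, which is holomorphic near the real axis. So the Borel transform of the full series is singular at $u=A$.

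Finally, Fubini's theorem gives
\[
\int_0^{iY}e^{-nu}\mathcal B(u)\,du=\int_\R\left(\frac{1-e^{-i(n-t)Y}}{n-t}-\frac{1-e^{-i(n+t)Y}}{n+t}\right)\xi(t)\,dt .
\]
Since $\xi$ vanishes near $\pm n$, the oscillating terms tend to $0$ by the Riemann--Lebesgue lemma. What remains is the exponent in \eqref{Product}.
\end{proof}

\section{Arcs with a discrete rotational symmetry}

Let $Z_n^{(d)}$ be the Toeplitz determinant of the indicator function of $d$ equally spaced arcs, each of length $2\pi\epsilon/d$. Sorting the indices modulo $d$ makes the matrix block diagonal. As observed by Fahs \cite{Fahs} and used in \cite{M2}, this gives
\[
Z^{(d)}_{dp+j}=Z_p^{\,d-j}\,Z_{p+1}^{\,j}\qquad(p\geq1,\ 0\leq j<d).
\]
Theorems \ref{Exact} and \ref{Borel} therefore provide exact formulas for $Z^{(d)}_n$ for all $n\geq d$. Along the multiples of $d$ we have $\ln Z_n^{(d)}=d\ln Z_{n/d}$. On this subsequence the expansion diverges, and its best truncation has error $d\,\mathcal E_{n/d}$. The exponential rate of Theorem \ref{Trunc} becomes $\frac1d\min(A,2\pi)$.

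\section{Conclusion and outlooks}

For a fixed arc, no truncation of the topological expansion has an error $O(e^{-\alpha n})$ with $\alpha>\min(A,2\pi)$, and every smaller rate is achieved. For short arcs the obstruction comes from the Selberg normalization. For long arcs it comes from the real zeros of $\tau$. These zeros avoid the integers, which is why the series can be resummed exactly. We leave the following questions open:
\begin{itemize}
\item Our estimates are not uniform as $\epsilon\to1$. A lower bound on $\eta$ independent of $\epsilon$ would be a first step towards a moment representation for the large gap expansion of the sine kernel determinant. Do all zeros lie in the intervals $(m-\frac14,m)$?
\item The proof of Theorem \ref{Zeros} rests on the positivity of the measures in \eqref{Markov}. For which other weights are the zeros in the size real?
\item For several arcs without symmetry, the expansion involves theta functions. We do not know a substitute for $X_\nu$ in that case.
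\end{itemize}

\appendix

\section{Legendre functions}\label{AppA}

\subsection{Proof of Lemma \ref{Phi}}

With $\beta_j=4^{-j}\binom{2j}j$, the definition of $\phi$ reads
\begin{equation}\label{Series}
\frac{\phi(s,y)}{\sqrt{1-y}}=\sum_{j\geq0}\beta_jy^j\prod_{i=0}^{j-1}\frac{s-i}{s-i-\frac12}.
\end{equation}
For an integer $s\geq0$, the Legendre polynomial at $z=\frac12(w+w^{-1})$ is $P_s(z)=\sum_{j=0}^s\beta_j\beta_{s-j}w^{2j-s}$. Hence \eqref{Series} equals $w^sP_s(z)/\beta_s$ when $y=w^2$. For integers $s\geq1$, the recurrence of the lemma is then the relation $(2s+1)zP_s=(s+1)P_{s+1}+sP_{s-1}$. The coefficient of each power of $y$ is rational in $s$, so the recurrence holds for all $s\in\Omega$.

The product in \eqref{Series} tends to $1$ as $s\to\infty$. Its poles are the points $m=l+\frac12$ with $0\leq l<j$. They are simple, with residues $m\beta_l\beta_{j-1-l}$. Since $\sum\beta_jy^j=(1-y)^{-1/2}$, summing the partial fraction decompositions gives the first formula of \eqref{ML}, with
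\[
\rho_m(y)=m\beta_l\,y^{l+1}\sqrt{1-y}\sum_{i\geq0}\beta_i\beta_{l+1+i}\,y^i=m\beta_l\beta_{l+1}\,y^{m+\frac12}\,\phi(-m-1,y).
\]
Stirling's formula gives $m\beta_l\beta_{l+1}=\frac1\pi+O(m^{-1})$. As the $\beta_j$ decrease, the first expression shows that $\rho_m=O(|y|^{m+\frac12})$ and that the double series converges absolutely. This bound implies the last assertion of the lemma. Applying that assertion to $\phi(-m-1)$ completes the proof of \eqref{ML}. \qed

\subsection{Classical identities}

The following facts can be found in \cite[Chapter III]{Erd}. Let $z=\frac12(w+w^{-1})$ with $0<w<1$, and let $s>-\frac12$. Then $P_s(z)$ and $Q_s(z)$ are positive, and for $s\notin\Hf$,
\begin{equation}\label{PQ}
\begin{aligned}
Q_s(z)&=\frac{\sqrt\pi\,\Gamma(s+1)}{\Gamma(s+\frac32)}\,\frac{w^{s+1}\phi(-s-1,w^2)}{\sqrt{1-w^2}},\\
P_s(z)-\frac{\tan\pi s}\pi\,Q_s(z)&=\frac{\Gamma(s+\frac12)}{\sqrt\pi\,\Gamma(s+1)}\,\frac{w^{-s}\phi(s,w^2)}{\sqrt{1-w^2}} .
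\end{aligned}
\end{equation}
The second line is the first one continued to $-s-1$, combined with $Q_s-Q_{-s-1}=\pi\cot(\pi s)P_s$. With primes denoting derivatives in $z$, we also have
\begin{equation}\label{Wronski}
(s+1)(P_{s+1}Q_s-P_sQ_{s+1})=1,\qquad Q_sP_s'-P_sQ_s'=\frac1{z^2-1}.
\end{equation}
Both $Y=P$ and $Y=Q$ satisfy, for $s>0$,
\begin{equation}\label{Deriv}
(2s+1)Y_s=Y'_{s+1}-Y'_{s-1},\qquad Y'_{s+1}=zY'_s+(s+1)Y_s .
\end{equation}
The functions $Q_s$ and $Q_s'$ decay exponentially as $s\to\infty$. For $s\geq0$, the equation $((z^2-1)P_s')'=s(s+1)P_s$ shows that $P'_s(z)\geq0$ for $z>1$.

\section{Operator determinants}

We refer to \cite{Simon} for trace class operators. Let $M$ and $M'$ be bounded operators whose difference is trace class. Differentiating $\ln\det(e^{tM}e^{-tM'})$ in $t$ gives
\begin{equation}\label{DetExp}
\det\big(e^Me^{-M'}\big)=e^{\tr(M-M')}.
\end{equation}
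Suppose in addition that $M$ and $M'$ are invertible. Let $\Pi$ and $\bar\Pi=1-\Pi$ be orthogonal projections, and denote compressions by a subscript. If $M'_\Pi$ is invertible, Jacobi's identity states that
\begin{equation}\label{Jacobi}
\det\big(M_\Pi\,(M'_\Pi)^{-1}\big)=\det\big(MM'^{-1}\big)\,\det\Big((M^{-1})_{\bar\Pi}\,\big((M'^{-1})_{\bar\Pi}\big)^{-1}\Big).
\end{equation}
It follows from $M\Pi+\bar\Pi=M(\Pi+M^{-1}\bar\Pi)$ and the same relation for $M'$, since $M\Pi+\bar\Pi$ and $\Pi+M^{-1}\bar\Pi$ are block triangular.

Lastly, let $N$ and $N'$ be trace class, with singular values $\mathsf s_i$. Weyl's inequality and Ky Fan's inequality $\mathsf s_{2i-1}(N+N')\leq\mathsf s_i(N)+\mathsf s_i(N')$ give
\begin{equation}\label{Weyl}
|\det(1+N+N')|\leq e^{2\|N\|_1}\prod_{i\geq1}\big(1+\mathsf s_i(N')\big)^2 .
\end{equation}

\end{document}
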